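# Sharp Margin Thresholds for Lifelong Online Learning from Independently Summarized Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong online learner can build its knowledge base by summarizing each task on its own and consulting the summaries later. We study how well any such learner can do when one linear classifier separates all $T$ tasks with normalized margin $1/\rho$. The dimension and the task length are unrestricted. Each summary has a fixed budget of examples and bits, with the number of examples large enough in terms of $\rho$.

The optimal total number of mistakes has three regimes. It is bounded if $\rho<\sqrt{27/2}$. It lies between $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ if $\sqrt{27/2}\le\rho<5$. It is $\Theta(\rho^2T)$ if $\rho\ge5$, so that the knowledge base saves at most a constant factor over learning each task from scratch. The upper bounds are deterministic. The lower bounds allow randomization and unlimited computation, and they hold even for i.i.d. tasks, provided the tasks are long enough.

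## 1 Introduction

Lifelong learning rests on the expectation that tasks become easier as knowledge accumulates. Shui, Hedhli and Gagné (2018) proposed a natural way to pursue this when both tasks and instances arrive sequentially. Their algorithm, AKLO, trains a linear classifier from scratch on each task and adds it to a *knowledge base*. On a new task, it mixes the current classifier with an exponentially weighted vote of the stored ones. Their error bound depends on the loss of the best stored classifier, which leaves open whether the knowledge base ever becomes useful.

In AKLO, the knowledge base influences what is predicted, but never what is stored. We call a learner with this property *isolated*. The property is attractive, since tasks can be summarized by different parties and a task can be removed by deleting its entry. We ask how far the design can be improved by storing better summaries and combining them in better ways.

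We consider a case that is very favourable to transfer. All instances satisfy $\|x\|\le X$, and a single $w$ with $\|w\|\le R$ has zero hinge loss on every task. Put $\rho=RX$. A Perceptron restarted on each task is isolated and makes at most $\rho^2T$ mistakes. A Perceptron carried across tasks makes at most $\rho^2$ mistakes, but is not isolated.

We locate the best isolated learner between these two, for a fixed and sufficiently large budget per task, with unrestricted dimension and task length.

- For $\rho<\sqrt{27/2}$, switching between two maximum-margin classifiers gives a bounded total number of mistakes.
- For $\sqrt{27/2}\le\rho<5$, every isolated learner can be forced to make $\Omega(\sqrt T)$ mistakes, and $O(\sqrt{T\log T})$ is achievable.
- For $\rho\ge5$, every isolated learner can be forced to make $\Omega(\rho^2)$ expected mistakes on every task.

Strictly above either threshold, logarithmic dimension suffices for the lower bound on total mistakes. The bound therefore covers AKLO with finite-precision stored classifiers, whatever schedule and aggregation rule it uses.

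We first review earlier work and define the model. We then give the algorithms, the theorems and the hard task sequences. All proofs are in the supplementary material.

## 2 Related works

**Online and continual learning across tasks.** Pentina and Urner (2016), Alquier, Mai and Pontil (2017), and Herbster, Pasteris and Tse (2020) prove that related tasks can be learned at reduced cost. Evron et al. (2023) study jointly separable linear tasks, as we do. In these methods, what is retained from a task depends on earlier tasks.

Chen, Papadimitriou and Peng (2022) prove memory lower bounds for continual PAC learning. Their hypothesis class has a default label, a block that reverses it, and exceptions within the block. Our Construction 2 uses the same pattern. Memory is not the obstacle in our setting, however, since the carried Perceptron keeps at most $\rho^2$ examples over its lifetime.

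**Independent summaries.** Isolated summaries resemble composable coresets (Indyk et al. 2014). Shi et al. (2023) show that merging coresets for polytope distance does not preserve a near-optimal margin. Daumé et al. (2012) and Dagan, Kur and Shamir (2019) give one-way communication lower bounds for linear separation. Hiding the relevant example at a random position, as we do, is the standard indexing argument of that area. These works concern the quality of a final classifier. We know of no earlier result that determines the lifetime mistakes of isolated learners or identifies either threshold.

**One-sided feedback.** In apple tasting (Helmbold, Littlestone and Long 2000), the label is revealed after only one of the two predictions. Raman et al. (2024) prove a trichotomy of rates $1,\sqrt T,T$ for that problem. Our learner sees every label, but its knowledge base has no control over which labels survive the task.

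Algorithm 3 borrows the idea of increasing the weights of overruled experts from Chase and Mehalel (2024). Its branching experts follow Ben-David, Pál and Shalev-Shwartz (2009). The new difficulty is that the overruled experts must be identified without the examples on which they were overruled. Lemma 2 does this for $\rho<5$.

## 3 Problem setup

There are $T$ tasks, each a sequence of $N$ examples $(x,y)\in\ell_2\times\{-1,+1\}$. The learner sees $x$, predicts, and then sees $y$. After rescaling to $X=1$, we call the task sequence *$\rho$-separable*, for $\rho\ge1$, if there is one $w$ such that
$$\|w\|\le\rho,\qquad \|x\|\le1,\qquad y\langle w,x\rangle\ge1$$
for all examples of all tasks. The sequence does not depend on the learner's randomness. We write $z=yx$ and set $\operatorname{sign}(0)=+1$.

An **isolated learner with budget $(s,b)$** has two parts.

- The *summary* $M_j$ of task $j$ is a list of at most $s$ of its examples, together with a string of $b$ bits. It is a function of task $j$, the index $j$ and a random seed.
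- Each *prediction* in task $j$ is a function of the knowledge base $K_{j-1}=(M_1,\dots,M_{j-1})$, the earlier examples of task $j$, the current instance and the seed.

The seed is shared by all tasks. The functions are arbitrary measurable maps and may depend on $\rho,T,N$. AKLO in $\mathbb R^D$, with stored classifiers kept to $p$ bits per coordinate, is isolated with budget $(0,Dp)$.

Let $E_j$ be the number of mistakes in task $j$, and define
$$V_{\rho,s,b}(T)=\sup_N\ \inf_{\text{isolated learners}}\ \sup_{\rho\text{-separable sequences}}\ \mathbb E\sum_{j=1}^TE_j .$$

We use Novikoff's (1962) theorem that the Perceptron makes at most $\rho^2$ mistakes on any $\rho$-separable stream.

## 4 Proposed algorithms

For a finite set $Z$ of signed examples, let
$$v(Z)=\arg\min\{\|v\|:\ \langle v,z\rangle\ge1\text{ for all }z\in Z\}.$$
In particular, $v(\emptyset)=0$. Both learners use the following storage rule with a parameter $\varepsilon\in(0,1/2)$. Rules of this kind are standard in maximum-margin learning (Li and Long 2002; Har-Peled, Roth and Zimak 2007).

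**Algorithm 1 (Storage).** Start each task with $Z=\emptyset$, and call $v=v(Z)$ the *current classifier*. After seeing a label, store the example and add $z$ to $Z$ if $\langle v,z\rangle<1-\varepsilon$. The summary is the ordered list of stored examples.

**Algorithm 2 (Switch).** Let $u=v(Z_{\rm all})$, where $Z_{\rm all}$ contains all signed examples stored so far, including those of the current task. Predict $\operatorname{sign}\langle u,x\rangle$ if $|\langle u,x\rangle|\ge1-\varepsilon$. Otherwise predict $\operatorname{sign}\langle v,x\rangle$.

For the second learner, divide a task with $k$ stored examples into $k+1$ *stages*. Each of the first $k$ ends with a stored example. The last, which may be empty, ends with the task. The current classifier $v$ is constant during a stage. For any vector $v$, write $\bar v=v/\|v\|$, with $\bar0=0$. Set
$$n=(\lfloor25/\varepsilon^2\rfloor+1)T,\qquad \delta=\sqrt{(\ln n)/n},$$
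and let $\Pi$ be the projection onto the ball of radius 5.

**Algorithm 3 (Veto).** Maintain a finite list of weighted vectors, called experts. Initially there is one expert, $0$, with weight 1. At the start of each stage, let $\mu$ be the normalized weights.

1. *Charge.* Group the experts $u$ into cells according to $\lfloor\langle u,\bar v\rangle/\varepsilon\rfloor$. In each cell, repeat the following while its unprocessed experts have $\mu$-mass greater than $\delta/\varepsilon$:
   - Let $m$ be their weighted mean, and put $m'=m-\langle m,\bar v\rangle\bar v$.
   - Take the first unprocessed $u$ with $\langle u,m'\rangle\ge\|m'\|^2$. One exists because $\langle m,m'\rangle=\|m'\|^2$.
   - Set $q(u)=\overline{m'}$ and mark $u$ as processed.

   The remaining experts are *charged*, and have $q(u)=0$.
2. *Predict.* Given $x$, let $\sigma=\operatorname{sign}\langle v,x\rangle$. Predict $-\sigma$ if $\mu\{u:\sigma\langle u,x\rangle>-1+\varepsilon\}\le\delta$. Otherwise predict $\sigma$.
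3. *Update.* At the end of the stage, let $z$ be its stored signed example, or $0$ if there is none. Each expert $u$ of weight $\omega$ produces three children $\Pi(u+\varepsilon g)$, for $g=\bar v,\,-q(u),\,z$, each of weight $\omega/n$. Delete $u$ if an example was stored and $\langle u,z\rangle<1-\varepsilon$. Otherwise keep $u$, multiplying its weight by $1+\delta$ if it was charged.

After its first mistake in a task, the learner uses a fresh Perceptron for the remaining predictions of that task. Storage and expert updates continue unchanged. The experts can be recomputed from the stored examples, so this learner is isolated.

**Computational complexity.** Switch solves two hard-margin SVM problems per stored example. Veto keeps exponentially many experts and serves only to establish the achievable rate.

## 5 Theoretical analysis

**Theorem 1.** For every $\rho\ge1$ there is $s_0(\rho)$ such that, for all $s\ge s_0(\rho)$, $b\ge0$ and $T\ge2$:

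| Range of $\rho$ | Optimal total mistakes |
|---|---|
| $\rho<\sqrt{27/2}$ | $V_{\rho,s,b}(T)=O_\rho(1)$ |
| $\sqrt{27/2}\le\rho<5$ | $\sqrt T/20\le V_{\rho,s,b}(T)\le O_\rho(\sqrt{T\log T})$ |
| $\rho\ge5$ | $\rho^2T/200\le V_{\rho,s,b}(T)\le\rho^2T$ |

The last upper bound comes from the restarted Perceptron. The other bounds follow from Theorems 2–5.

### 5.1 Upper bounds

**Theorem 2.** Suppose $1\le\rho<\sqrt{27/2}$, and set $\varepsilon=\frac12\big(1-\rho/\sqrt{27/2}\big)$. On every $\rho$-separable sequence, Switch stores at most $\rho^2/\varepsilon^2$ examples per task and satisfies
$$\sum_jE_j\le\rho^2/\varepsilon^2 .$$

Below this threshold, every example on which Switch errs is stored, although the storage rule never sees its predictions.

**Theorem 3.** Suppose $1\le\rho<5$, and set $\varepsilon=(5-\rho)/23$. On every $\rho$-separable sequence of $T$ tasks, Veto stores at most $25/\varepsilon^2$ examples per task and satisfies
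$$\sum_jE_j\le2000\,\varepsilon^{-2}\sqrt{n\ln n}.$$

Neither algorithm needs the task lengths. Veto needs $T$.

### 5.2 Lower bounds

Put $B=1+b+s\ln(10NT)$.

**Theorem 4.** Suppose $\rho^2\ge27/2$ and $N\ge80B\sqrt T$. There is a random $\rho$-separable sequence on which every isolated learner with budget $(s,b)$ has
$$\mathbb E\,E_j\ge\frac1{20\sqrt T}\qquad\text{for every }j\le T.$$

**Theorem 5.** Let $d\ge1$ be an integer. Suppose $\rho^2\ge25d$ and $N\ge9dTB$. There is a random $\rho$-separable sequence on which every isolated learner with budget $(s,b)$ has
$$\mathbb E\,E_j\ge d/4\qquad\text{for every }j\le T.$$

For a fixed budget, both conditions on $N$ hold once $N$ is large. Taking $d=\lfloor\rho^2/25\rfloor\ge\rho^2/50$ gives the last lower bound of Theorem 1.

In both constructions, the tasks are i.i.d. given hidden parameters that determine $w$. By averaging, each learner suffers the corresponding total on i.i.d. tasks from some fixed distribution.

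**Corollary 1.** Suppose the inequality on $\rho$ in Theorem 4 or 5 is strict and the condition on $N$ holds. Then every isolated learner with budget $(s,b)$ makes at least $\sqrt T/20-1$, respectively $dT/4-1$, expected mistakes on some $\rho$-separable sequence in $\mathbb R^D$, where $D=O_\rho(\log(2NT))$.

For example, let $\rho>5$. Every variant of AKLO that stores one independently trained vector per task, with $p$ bits per coordinate, can be forced to make $T/4-1$ expected mistakes. Tasks of length $O_\rho(Tp\log(2Tp))$ suffice.

The lower bounds concern long tasks, so they do not conflict with the experiments of Shui et al. on short ones. Some condition on the length is necessary.

**Proposition 1.** For $s\ge1$, some isolated learner with budget $(s,0)$ makes at most $\rho^2\lceil N/s\rceil$ expected mistakes on every $\rho$-separable sequence, for every $T$.

Thus, for fixed $\rho$, $b=0$ and large $T$, the lengths required in Theorems 4 and 5 are optimal up to a logarithmic factor.

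## 6 Hard task sequences

**Construction 1 ($\|w\|^2=27/2$).** Let $L=\lceil4\sqrt T\rceil$. Draw the following hidden parameters independently and uniformly:

- an orthonormal basis $(e,f_1,\dots,f_L,h_1,\dots,h_N)$ of $\mathbb R^{1+L+N}$;
- a position $a\in[N]$;
- a special type $\kappa\in[L]$.

Define
$$w=3e+\tfrac3{\sqrt2}f_\kappa,\qquad p_k=\frac{e+\sqrt2f_k}{\sqrt3},\qquad g_{k,a}=\frac{\sqrt2e-f_k}{\sqrt3},\qquad g_{k,t}=h_t\quad(t\ne a).$$
For each value of $a$, the frame $F_k=(p_k,g_{k,1},\dots,g_{k,N})$ is a uniformly random orthonormal frame. Hence each single $F_k$ is independent of $a$.

A task of type $k$ with bits $c\in\{0,1\}^N$ has instances
$$x_t=(p_k-\sqrt2\,c_tg_{k,t})/\sqrt3,\qquad t=1,\dots,N.$$
They have norm at most 1, and
$$\langle w,x_t\rangle=\begin{cases}-1+2\cdot\mathbf 1\{k=\kappa\}&\text{if }t=a\text{ and }c_a=1,\\ 1+\mathbf 1\{k=\kappa\}&\text{otherwise.}\end{cases}$$
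The labels are the signs of these numbers.

Task $j$ draws a uniform type $k_j$ and a coin $\xi_j\sim\mathrm{Bernoulli}(1/L)$. It sets $c_a=1$ exactly when $k_j=\kappa$ or $\xi_j=1$. Its other bits are independent and uniform.

**Construction 2 ($\|w\|^2=25d$).** Let $\ell=\lfloor N/d\rfloor$ and $Q=8T+1$. We first describe one block of $\ell$ examples. Take orthonormal vectors $e_0,e_t,e_{t,c}$ for $t\in[\ell]$ and $c\in[Q]$. Draw hidden parameters $a\in[\ell]$ and $\tau\in[Q]$ independently and uniformly, and put
$$x_{t,c}=\frac{e_0+\sqrt2e_t+\sqrt2e_{t,c}}{\sqrt5},\qquad w=\sqrt5\,(e_0-\sqrt2e_a+\sqrt2e_{a,\tau}).$$
Then $\|x_{t,c}\|=1$, $\|w\|=5$, and
$$\langle w,x_{t,c}\rangle=1-2\cdot\mathbf 1\{t=a\}+2\cdot\mathbf 1\{t=a,\ c=\tau\}\in\{-1,+1\}.$$

Each task presents $x_{1,c_1},\dots,x_{\ell,c_\ell}$, labelled by $w$. The symbols $c_t$ with $t\ne a$ are independent and uniform. With probability $1/2$ the block is *planted*, meaning that $c_a=\tau$. Otherwise $c_a$ is uniform on $[Q]\setminus\{\tau\}$.

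A full task concatenates $d$ independent copies of this construction in orthogonal subspaces, and the target is the sum of their targets. We pad the task to length $N$ with the example $(e_0,+1)$ from the first subspace.

In both constructions, the troublesome example can have the same label as all the examples around it. A summary computed from that task alone then cannot single it out.

## 7 Conclusion

For jointly separable linear tasks of unrestricted length and dimension, the value of bounded, independently computed summaries changes at two exact margins. The total error can be kept bounded exactly when $RX<\sqrt{27/2}$. The average error per task can be driven to zero exactly when $RX<5$. From that point on, improving on learning from scratch by more than a constant factor requires growing summaries or letting earlier tasks influence what is stored.

A factor of $\sqrt{\log T}$ remains open in the middle regime, as does the existence of an efficient algorithm there. The lower bounds also apply to broader models that allow noise or different targets. The upper bounds do not cover those models.

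## Supplementary material

### A. The storage rule

**Lemma 1.** Let $Z$ consist of signed examples from a $\rho$-separable sequence, and let $v=v(Z)$.

1. We have $\|v\|\le\rho$. Every $u$ satisfying the constraints of $Z$ has $\langle u,v\rangle\ge\|v\|^2$.
2. If another signed example $z$ of the sequence has $\langle v,z\rangle<1-\varepsilon$, then $\|v(Z\cup\{z\})\|^2\ge\|v\|^2+\varepsilon^2$.

*Proof.* The vector $v$ is the projection of $0$ onto a closed convex set containing $w$ and $u$. This gives part 1.

For $v'=v(Z\cup\{z\})$, part 1 gives $\|v'\|^2\ge\|v\|^2+\|v'-v\|^2$. Moreover, $\|v'-v\|\ge\langle v'-v,z\rangle>\varepsilon$. ∎

In particular, Algorithm 1 stores at most $\rho^2/\varepsilon^2$ examples per task.

### B. Proof of Theorem 2

Put $\theta=1-\varepsilon$, so that $\theta\sqrt{27/2}>\rho$. We show that every mistaken example is stored and has $\langle u,z\rangle<\theta$. By Lemma 1, each mistake then increases $\|u\|^2$ by at least $\varepsilon^2$. The theorem follows, since $\|u\|^2$ never decreases and is at most $\rho^2$.

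If the learner followed $v$, then $\langle v,z\rangle\le0$ and $|\langle u,z\rangle|<\theta$, as required.

If it followed $u$, then $\langle u,z\rangle\le-\theta$. Suppose the example is not stored, so that $\langle v,z\rangle\ge\theta$. The vector $u$ satisfies the stored constraints of the current task. By Lemma 1, its projection onto the line through $v$ is $\lambda v$ with $\lambda\ge1$. Reflecting $u$ in this line gives
$$\|u\|=\|2\lambda v-u\|\ge\langle2\lambda v-u,z\rangle\ge3\theta .$$

Similarly, $w=p+r$, where $p=\lambda'u$ with $\lambda'\ge1$ and $r\perp p$. Hence $\langle p,z\rangle\le-\theta$ and $\langle r,z\rangle\ge2\theta$. Bessel's inequality gives
$$\frac{\theta^2}{\|p\|^2}+\frac{4\theta^2}{\|r\|^2}\le\|z\|^2\le1 .$$
With $A=\|p\|^2/\theta^2\ge9$, we obtain
$$\frac{\|w\|^2}{\theta^2}\ge A+\frac{4A}{A-1}\ge\frac{27}2,$$
because the middle expression is increasing for $A\ge3$. This contradicts $\|w\|\le\rho$. ∎

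### C. Proof of Theorem 3

Here $\varepsilon\le4/23<1/5$. Thus $n\ge625$ and $\delta\le1/2$, and there are at most $n$ stages. We evaluate Step 2 on every example, including those on which the learner actually uses the Perceptron. An error of Step 2 is *visible* if the example is stored and *hidden* otherwise.

**Lemma 2.** Suppose a stage contains a hidden error. Then every expert $u$ with
$$\langle w-u,\bar v\rangle\le\varepsilon\quad\text{and}\quad\langle w-u,-q(u)\rangle\le\varepsilon$$
is charged in that stage.

*Proof.* Let $z$ be the signed example of the hidden error. Then $\langle v,z\rangle\ge1-\varepsilon$, so $y=\sigma$ and the prediction was $-\sigma$. Consequently, the experts $u'$ with $\langle u',z\rangle>-1+\varepsilon$ have mass at most $\delta$.

Suppose $u$ was processed, with associated vectors $m$, $m'$ and $q=q(u)$. The mean $m$ was taken over mass greater than $\delta/\varepsilon$. The experts just described form at most an $\varepsilon$ fraction of that mass, and all experts have norm at most 5. Therefore
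$$\langle m,z\rangle\le-1+7\varepsilon .$$

The averaged experts lie in the cell of $u$. Using the first hypothesis and Lemma 1,
$$\langle m,\bar v\rangle\ge\langle u,\bar v\rangle-\varepsilon\ge\langle w,\bar v\rangle-2\varepsilon\ge\|v\|-2\varepsilon .$$
Since $0<\langle\bar v,z\rangle\le1$, this gives $\langle m,\bar v\rangle\langle\bar v,z\rangle\ge1-3\varepsilon$. Hence
$$\langle m',z\rangle\le-2+10\varepsilon<0 .$$

In particular, $q$ is a unit vector and $-1\le\langle q,z\rangle<0$. The second hypothesis and the choice of $u$ give $\langle w,q\rangle\ge\langle u,q\rangle-\varepsilon\ge\|m'\|-\varepsilon$. Thus
$$\langle w,q\rangle\langle q,z\rangle\le\langle m',z\rangle+\varepsilon\le-2+11\varepsilon .$$
Reflecting $w$ in the hyperplane orthogonal to $q$, we get
$$\|w\|\ge\big\langle w-2\langle w,q\rangle q,\ z\big\rangle\ge5-22\varepsilon>\rho,$$
a contradiction. ∎

**The total weight.** There are at most $10/\varepsilon+2\le11/\varepsilon$ cells, so the charged mass in a stage is at most $11\delta/\varepsilon^2$.

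A visible error deletes mass at least $\delta$. Indeed, if the prediction was $\sigma$, then $z=-\sigma x$. The deleted experts are exactly those counted in Step 2, and their mass exceeds $\delta$. If the prediction was $-\sigma$, then $z=\sigma x$, and experts of mass at least $1-\delta\ge\delta$ have $\langle u,z\rangle\le-1+\varepsilon$.

Each stage therefore multiplies the total weight by at most
$$1+3/n+11\delta^2/\varepsilon^2-\delta\,\mathbf 1\{\text{the stage has a visible error}\}.$$
If $A$ stages have a visible error, the final total weight $\Phi$ satisfies
$$\ln\Phi\le3+11\varepsilon^{-2}\ln n-\delta A.\tag{1}$$

**One line of descent.** Follow a single expert $u$, starting from $0$. In each stage, if one of its three directions $g$ has $\langle w-u,g\rangle>\varepsilon$, *move* to the corresponding child. Otherwise *stay* at $u$.

An expert at which we stay is not deleted, because a stored $z$ with $\langle u,z\rangle<1-\varepsilon$ has $\langle w-u,z\rangle>\varepsilon$. Since $\|g\|\le1$ and $\|w\|\le5$, a move gives
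$$\|w-\Pi(u+\varepsilon g)\|^2\le\|w-u\|^2-\varepsilon^2 .$$
There are thus at most $25/\varepsilon^2$ moves, and each divides the followed weight by $n$.

Let $C$ count the stages that contain a hidden error and in which we stay. By Lemma 2, each of them multiplies the followed weight by $1+\delta\ge e^{\delta/2}$. Hence
$$\ln\Phi\ge-25\varepsilon^{-2}\ln n+\delta C/2.\tag{2}$$

Combining (1) and (2) gives $\delta(A+C/2)\le37\varepsilon^{-2}\ln n$. The number of stages with any error is therefore at most
$$A+C+25\varepsilon^{-2}\le75\,\varepsilon^{-2}\sqrt{n\ln n}.$$
The learner errs only in tasks containing such a stage. Each of these tasks costs at most $1+\lfloor\rho^2\rfloor\le25$ mistakes. ∎

### D. Proof of Theorem 4

Information is measured in nats. This proof and the next use three standard facts.

- If $c_1,\dots,c_N$ are independent, then $\sum_tI(c_t;M)\le H(M)$.
- Pinsker's inequality states that $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$.
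- The two error probabilities of any test between $P$ and $P'$ sum to at least $1-\mathrm{TV}(P,P')$.

Also, if the examples of a task come from a fixed set of size at most $9NT$, its summary takes at most $2^b(10NT)^s$ values. Its entropy is then at most $B$.

Use Construction 1, noting that $4\le L\le5\sqrt T$ and $N\ge16LB$. Fix the learner's seed and a task $j\le T$.

**Step 1: one summary reveals little about $c_a$.** Fix a frame $F$. Apply the summary map of task $i$ to the task with frame $F$, uniform bits $c\in\{0,1\}^N$ and all labels $+1$. Let $P_{i,F}$ be the law of the summary, and let $P^\beta_{i,F,t}$ be its law given $c_t=\beta$. Writing $J_i(F,t)=I(c_t;M_i)$, we have
$$\mathrm{KL}(P^0_{i,F,t}\|P_{i,F})+\mathrm{KL}(P^1_{i,F,t}\|P_{i,F})=2J_i(F,t).\tag{3}$$
Only $N+1$ different examples can occur, so $\sum_tJ_i(F,t)\le B$. Since $F_k$ is independent of $a$,
$$\mathbb E\,J_i(F_k,a)\le B/N\qquad\text{for every }k.\tag{4}$$

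**Step 2: two values of $\kappa$ are hard to distinguish.** Condition on $(k_i,\xi_i)_{i<j}$, which is independent of the hidden parameters. Call a type *good* if it occurs at most $L$ times before task $j$, and never with $\xi_i=1$.

Let $k\ne k'$ be good, and let $S$ be the set of earlier tasks of these two types, so that $|S|\le2L$. Given the basis, $a$ and $\kappa$, the summaries are independent. Compare their laws under $\kappa=k$ and $\kappa=k'$.

A task outside $S$ has the same law in both cases. A task $i\in S$ has only positive labels, with $c_a=1$ in one case and $c_a=0$ in the other. Its two summary laws are thus $P^1_{i,F_{k_i},a}$ and $P^0_{i,F_{k_i},a}$.

Compare each of the two laws of $K_{j-1}$ with the product law in which every factor $i\in S$ is replaced by $P_{i,F_{k_i}}$. By (3), the two KL divergences sum to $2\sum_{i\in S}J_i(F_{k_i},a)$. The triangle inequality, Pinsker's inequality and concavity of the square root then bound the total variation between the two laws by
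$$\Delta=\Big(2\sum_{i\in S}J_i(F_{k_i},a)\Big)^{1/2}.$$
By (4) and Jensen's inequality, $\mathbb E\Delta\le\sqrt{4LB/N}\le1/2$.

Now consider the error at position $a$ of task $j$. Let $\alpha_k$ be its probability given $k_j=k$ and $\kappa=k$. Let $\beta_{k,k'}$ be its probability given $k_j=k$, $\kappa=k'$ and $\xi_j=1$.

Given the basis and $a$, these two cases present the same instance at position $a$, with opposite labels. The preceding examples of task $j$ have the same law in both cases and are independent of $K_{j-1}$. Hence
$$\alpha_k+\beta_{k,k'}\ge1-\mathbb E\Delta\ge1/2 .$$

**Step 3: summing over types.** The conditioning events for $\alpha_k$ and $\beta_{k,k'}$ are pairwise disjoint, with probabilities $L^{-2}$ and $L^{-3}$ respectively. Each $k$ has fewer than $L$ partners $k'$. The conditional error probability is therefore at least
$$L^{-3}\sum_{k\ne k'\text{ good}}(\alpha_k+\beta_{k,k'})\ \ge\ \frac{\#\{\text{ordered pairs of distinct good types}\}}{2L^3}.$$

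By Markov's inequality and a union bound, a given type fails to be good with probability at most $2T/L^2\le1/8$. The expected number of pairs is at least $\frac34L(L-1)\ge\frac9{16}L^2$. Thus
$$\mathbb E\,E_j\ge\frac9{32L}\ge\frac1{20\sqrt T}.\qquad∎$$

### E. Proof of Theorem 5

Use Construction 2, noting that $\ell\ge8TB$. Fix a task $j$ and one block. Condition on the seed and on the parameters and examples of all other blocks in all tasks. These are independent of the chosen block. It suffices to show that the learner errs at position $a$ of this block with probability at least $1/4$.

Condition also on which earlier tasks are planted in this block. Given $(a,\tau)$, the earlier summaries are independent, so
$$I(\tau;K_{j-1}\mid a)\le\sum_{i<j}I(\tau;M_i\mid a).$$

If task $i$ is planted, all labels in the block are positive. The vector $(c_1,\dots,c_\ell)$ is uniform on $[Q]^\ell$ and independent of $a$, and $\tau=c_a$. The examples of the task come from a set of size at most $NQ\le9NT$. Therefore
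$$I(\tau;M_i\mid a)=\frac1\ell\sum_{t=1}^\ell I(c_t;M_i)\le\frac B\ell\le\frac1{8T}.$$

If task $i$ is not planted, then given $a$ it depends on $\tau$ only through $c_a$. Therefore
$$I(\tau;M_i\mid a)\le\ln\frac Q{Q-1}\le\frac1{8T}.$$

Let $W$ consist of $a$, $K_{j-1}$ and the first $a-1$ symbols of the block in task $j$. Given $a$, these symbols are independent of $(\tau,K_{j-1})$. It follows that $I(\tau;W)\le1/8$.

The prediction is a function of $(W,c_a)$. If task $j$ is planted, the label is $+1$ and this pair is distributed as $(W,\tau)$. Otherwise the label is $-1$ and the pair is distributed as $(W,\tau')$, where $\tau'$ is uniform on $[Q]\setminus\{\tau\}$.

Let $U$ be an independent uniform symbol. Then
$$\mathrm{TV}\big((W,\tau),(W,U)\big)\le\sqrt{I(\tau;W)/2}\le\tfrac14,\qquad \mathrm{TV}\big((W,\tau'),(W,U)\big)\le\tfrac1Q\le\tfrac14 .$$
The two cases are equally likely and within total variation $1/2$ of each other. The error probability is thus at least $1/4$. Summing over the $d$ blocks proves the theorem. ∎

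### F. Proof of Corollary 1

Let $\rho_0<\rho$ be the norm of the target in the relevant construction. Choose $\gamma\in(0,1/\rho_0)$ with $(1+\gamma)\rho_0/(1-\gamma\rho_0)\le\rho$.

Let $G$ be a matrix with $D$ rows and independent $\mathcal N(0,1/D)$ entries, acting on the finite-dimensional space of the construction. The Johnson–Lindenstrauss lemma gives an absolute constant $c>0$ such that, for fixed $u$ and $x$,
$$\Pr\big(|\langle Gu,Gx\rangle-\langle u,x\rangle|>\gamma\|u\|\|x\|\big)\le4e^{-c\gamma^2D}.$$
Apply this to $(w,w)$, and to $(x,x)$ and $(w,x)$ for all $NT$ instances. For a suitable $D=O(\gamma^{-2}\log(2NT))$, all these estimates hold except with probability $1/(NT)$. When they hold, the instances $Gx/\sqrt{1+\gamma}$ form a $\rho$-separable sequence with target $\sqrt{1+\gamma}\,Gw/(1-\gamma\rho_0)$.

Take an isolated learner in $\mathbb R^D$ whose worst-case expected number of mistakes is $E$. Run it on these images, projected onto the unit ball if necessary. Include $G$ in the seed, and store an original example whenever its image is stored.

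This gives an isolated learner for the construction with the same budget. The failure event adds at most 1 to its expected number of mistakes, which is therefore at most $E+1$. Theorem 4 or 5 now applies. ∎

### G. Proof of Proposition 1

We use the sampling argument of label-efficient learning (Helmbold and Panizza 1997). Split each task into at most $s$ intervals of length at most $\lceil N/s\rceil$, and store one uniformly random example from each. Throughout an interval, predict with the Perceptron trained on the examples stored from all earlier intervals, including those of earlier tasks.

Given the past, the number of mistakes in an interval equals its length times the probability that its stored example causes an update. There are at most $\rho^2$ updates in total, so the expected number of mistakes is at most $\rho^2\lceil N/s\rceil$. ∎
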